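# A short proof of variance reduction for Hamiltonian Monte Carlo via an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Yao (2025) studied control variates for Metropolized Hamiltonian Monte Carlo obtained from the Poisson equation of a finite approximating chain. Their main theorem says that the asymptotic variance tends to zero as the approximation is refined. We give a short, elementary proof. The Markov kernel contracts a weighted oscillation seminorm, and rounding the state increases that seminorm by a factor tending to one. It therefore suffices to compare finitely many steps of the exact and rounded chains, which is done by dominated convergence. No transition density, spectral theory, or convergence of stationary distributions is needed. For subquadratic potentials the argument applies to every step size.

*Keywords:* Central limit theorem; control variate; Markov chain Monte Carlo; Poisson equation

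2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J22, 65C05

## 1. Introduction and main results

Suppose that $\mathbb E_\pi(f)$ is estimated by averaging $f$ along a Markov chain on $\mathbb R^d$ with kernel $P$ and invariant law $\pi$. For any integrable $u$, the function $f+Pu-u$ has the same mean as $f$ and can be averaged in its place. It is constant when $u$ is a solution $\hat f$ of the Poisson equation

$$\hat f-P\hat f=f-\mathbb E_\pi(f).\tag{1.1}$$

As $\hat f$ is rarely available, Mijatović and Vogrinc [9] proposed solving (1.1) for a finite chain that approximates $P$. For Metropolis–Hastings chains with bounded, positive, continuous proposal densities and a geometric drift, they showed that this makes the asymptotic variance arbitrarily small. Su and Yao [13] carried that argument over to Hamiltonian Monte Carlo (HMC). Our purpose is to give a simpler proof of their theorem.

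### 1.1. Metropolized Hamiltonian Monte Carlo

Let $\pi$ have density proportional to $\mathrm e^{-U}$, and put $H(x,v)=U(x)+\|v\|^2/2$. Fix a step size $h>0$ and a number of steps $T\in\{1,2,\dots\}$. The leapfrog trajectory from $(x_0,v_0)=(x,v)$ is

$$x_{k+1}=x_k+hv_k-\frac{h^2}{2}\nabla U(x_k),\qquad v_{k+1}=v_k-\frac h2\big(\nabla U(x_k)+\nabla U(x_{k+1})\big).\tag{1.2}$$

From the state $x$, the algorithm draws $v$ from the standard Gaussian density $\eta$ and proposes $F(x,v):=x_T$. It accepts with probability $\alpha(x,v):=\min\{1,\mathrm e^{H(x,v)-H(x_T,v_T)}\}$. The resulting chain $(X_i,\ i\ge0)$ has kernel $P=P_{h,T}$ given by

$$P\phi(x)=\int_{\mathbb R^d}\big\{\alpha(x,v)\,\phi(F(x,v))+(1-\alpha(x,v))\,\phi(x)\big\}\,\eta(v)\,\mathrm dv.\tag{1.3}$$

The leapfrog map is volume preserving and time reversible, so $\pi P=\pi$; see [4].

### 1.2. Main results

We work under the hypotheses of [13]. Those on $U$ originate with Durmus, Moulines and Saksman [5]. Let $l\in(1,2]$, and let $L_1,\dots,L_4$ denote positive constants.

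**Assumption 1.1.** *For some $A\in\mathbb R$ and all $x$, $\langle\nabla U(x),x\rangle\ge L_1\|x\|^l-A$.*

**Assumption 1.2.** *$U\in C^3(\mathbb R^d)$, and*

(i) *$\|\nabla^kU(x)\|\le L_2(1+\|x\|)^{l-k}$ for $k=2,3$ and all $x$;*

(ii) *$\langle\nabla^2U(x)\nabla U(x),\nabla U(x)\rangle\ge L_3\|x\|^{3l-4}$ outside a ball.*

**Assumption 1.3.** *$U(x)=\frac12x^\top\Sigma x+\zeta(x)$, where $\Sigma$ is symmetric positive definite, $\nabla\zeta$ is Lipschitz, and, for some $\gamma\in[1,2)$,*

$$|\zeta(x)|\le L_4(1+\|x\|)^\gamma,\qquad\|\nabla\zeta(x)\|\le L_4(1+\|x\|)^{\gamma-1}.$$

**Assumption 1.4.** *$f$ is Borel and, for some $r>0$, $|f(x)|\le V(x):=\mathrm e^{r\|x\|}$.*

Below, $M>0$ is a sufficiently small constant depending only on $U$.

**Theorem 1.1.** (Central limit theorem.) *Let $f$ satisfy Assumption 1.4, and suppose that one of the following holds:*

(i) *Assumptions 1.1 and 1.2 hold with $l\in(1,2)$, and $h,T$ are arbitrary;*

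(ii) *Assumptions 1.1 and 1.2 hold with $l=2$, and $hT<M$;*

(iii) *Assumption 1.3 holds, and $hT<M$.*

*Then $f\in L^2(\pi)$ and, for every initial distribution,*

$$\frac1{\sqrt k}\sum_{i=0}^{k-1}\big(f(X_i)-\mathbb E_\pi(f)\big)\xrightarrow{\mathrm d}\mathcal N(0,\sigma_\pi^2(f)),\qquad k\to\infty,\tag{1.4}$$

*where*

$$\sigma_\pi^2(f)=\mathrm{Var}_\pi(f)+2\sum_{k\ge1}\mathrm{Cov}_\pi(f,P^kf)<\infty.\tag{1.5}$$

The scheme of [9] divides $\mathbb R^d$ into finitely many cells and picks one point in each; such a choice is called an allotment. It returns a function that is constant on each cell. Section 3 gives the definitions.

**Theorem 1.2.** (Variance reduction.) *In the setting of Theorem 1.1, let $f$ be continuous $\pi$-almost everywhere (a.e.). Let $\tilde f_n$ be the functions produced by any exhaustive sequence of allotments, and put $g_n=f+P\tilde f_n-\tilde f_n$. Then, for every $n$, we have $\mathbb E_\pi(g_n)=\mathbb E_\pi(f)$, and (1.4)–(1.5) hold with $g_n$ in place of $f$. Moreover,*

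$$\lim_{n\to\infty}\sigma_\pi^2(g_n)=0.$$

**Remark 1.1.** These are Theorems 1.1 and 1.2 of [13], with the range $hT^{3/2}<M$ in case (ii) enlarged to $hT<M$. Two points in the hypotheses need comment.

- The a.e. continuity of $f$ is not listed in the statement in [13], but it is used there in Lemma 4.1 and is assumed in [9, Theorem 2.6].
- Assumption 1.2(i) is written as in [5], whose drift theorem is invoked in [13]. The bound is misprinted in [13] as $L_2(1+\|x\|^{l-k})$.

Section 5 shows that the theorem is false if either correction is omitted.

The proofs in [9, 13] establish ergodic estimates for each finite chain, uniformly in $n$, and then estimate the residual $g_n-\mathbb E_\pi(f)$. We instead estimate $\hat f-\tilde f_n$ modulo constants, using one contraction inequality for $P$ itself. That inequality is due to Hairer and Mattingly [6]. Treating a finite model as a contraction composed with a rounding map is familiar in dynamic programming; see [12], and [7] for average costs with weakly continuous kernels. The use of continuous convergence, as in Lemma 3.1, also has a precedent in that field [8]. The stability of geometric ergodicity under rounding was studied in [11].

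Section 2 derives the contraction, Section 3 treats the rounded kernel, and Section 4 proves the theorems. Section 5 compares the proof with the earlier one. The drift and minorization conditions for $P$, which [13] quotes from [5], are given direct proofs in the appendices.

### 1.3. Notation

Lebesgue measure is $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\pi)$. We write $\|\phi\|_V=\sup|\phi|/V$, and $L_V^\infty$ for the space of Borel functions with $\|\phi\|_V<\infty$. The letter $C$ denotes a finite constant that may change from line to line and never depends on $n$ or $k$. The hypotheses of Theorem 1.1 are in force throughout.

## 2. Properties of HMC

In case (iii) we set $l=2$, and Assumption 1.1 then holds automatically. In all three cases $\nabla U$ is globally Lipschitz and $\|\nabla U(x)\|\le C(1+\|x\|)^{l-1}$. Hence $F$ is globally Lipschitz, and $\alpha$ is continuous and strictly positive. Integrating Assumption 1.1 along rays gives $U(x)/\|x\|\to\infty$, so $V\in L^2(\pi)$ and $\|\phi\|_2\le C\|\phi\|_V$.

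**Lemma 2.1.**

(i) *Drift. There are $\lambda\in(0,1)$ and $b\ge1$ such that $PV\le\lambda V+b$.*

(ii) *Minorization. For every closed ball $B$ there is $\varepsilon_B>0$ such that $P(x,\cdot)\ge\varepsilon_B\,\mu(\cdot\cap B)$ for all $x\in B$.*

These properties are due to [5], apart from the wider range of $h$ in case (ii). They are proved in Appendices A and B. We combine them by the argument of [6].

**Lemma 2.2.** *There are $K>0$ and $\rho\in(0,1)$ such that the seminorm*

$$|\phi|_*=\sup_{x,y}\frac{|\phi(x)-\phi(y)|}{K+V(x)+V(y)}$$

*satisfies $|P\phi|_*\le\rho|\phi|_*$ for all $\phi\in L_V^\infty$.*

*Proof.* Put $R=4b/(1-\lambda)$, $B=\{V\le R\}$, $\varepsilon=\varepsilon_B\mu(B)$, $K=4b/\varepsilon$, and $\rho=1-2b/(K+R)$. Let $|\phi|_*\le1$, fix $x,y$, and write $s=V(x)+V(y)$. For any coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$, the drift condition gives

$$|P\phi(x)-P\phi(y)|\le K\,\mathbb P(X\ne Y)+\lambda s+2b.$$

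If $s\ge R$, the right-hand side is at most $K+s-2bs/R$. If $s<R$, then $x,y\in B$, and the minorization provides a coupling with $\mathbb P(X\ne Y)\le1-\varepsilon$. The right-hand side is then at most $K+s-2b$. In both cases the bound is at most $\rho(K+s)$. □

The seminorm vanishes on constants. From its definition, integrating over $y$ against $\pi$ for the second inequality, we get

$$|\phi|_*\le\|\phi\|_V,\qquad\|\phi-\mathbb E_\pi(\phi)\|_V\le C|\phi|_*.\tag{2.1}$$

Lemma 2.2 therefore yields

$$\|P^k\phi-\mathbb E_\pi(\phi)\|_V\le C\rho^k\|\phi\|_V,\qquad\phi\in L_V^\infty.\tag{2.2}$$

## 3. Approximation scheme for variance reduction

**Definition 3.1.** ([9].) The $n$th *allotment* consists of a Borel partition $G_0^n,\dots,G_{m_n}^n$ of $\mathbb R^d$ into sets of positive Lebesgue measure, all bounded except $G_0^n$, together with points $a_i^n\in G_i^n$. Define the rounding map by $a_n(x)=a_i^n$ for $x\in G_i^n$, and put

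$$\delta_n=\max\Big\{\sup_{x\notin G_0^n}\|a_n(x)-x\|,\ \sup_{x\in\mathbb R^d}\frac{V(a_n(x))}{V(x)}-1\Big\}<\infty.$$

The sequence of allotments is *exhaustive* if $\delta_n\to0$ and $\inf_{G_0^n}V\to\infty$.

For an exhaustive sequence, every bounded set is eventually disjoint from $G_0^n$. Thus

$$V\circ a_n\le(1+\delta_n)V,\qquad\text{and}\qquad a_n(x_n)\to x\ \text{ whenever }x_n\to x.\tag{3.1}$$

By Lemma 2.1(ii), the stochastic matrix $Q^{(n)}_{ij}=P(a_i^n,G_j^n)$ has positive entries. Let $c_n$ be the mean of $f$ under its stationary law. The finite Poisson equation $\hat f_n-Q^{(n)}\hat f_n=f-c_n$ on $\{a_0^n,\dots,a_{m_n}^n\}$ then has a solution, unique up to an additive constant. The output of the scheme is the bounded function $\tilde f_n=\hat f_n\circ a_n$.

To work on $\mathbb R^d$ throughout, set

$$f_n=f\circ a_n,\qquad P_n\phi=(P\phi)\circ a_n.$$

Since $Q^{(n)}\hat f_n(a_i^n)=P\tilde f_n(a_i^n)$, the finite Poisson equation reads

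$$\tilde f_n-P_n\tilde f_n=f_n-c_n.\tag{3.2}$$

The key observation is that the first part of (3.1) gives $|\phi\circ a_n|_*\le(1+\delta_n)|\phi|_*$. Fix $\theta\in(\rho,1)$. By Lemma 2.2, there is $n_0$ such that

$$|P_n\phi|_*\le\theta|\phi|_*\quad\text{and}\quad|f_n|_*\le2|f|_*\qquad(n\ge n_0,\ \phi\in L_V^\infty).\tag{3.3}$$

We also need convergence over a fixed number of steps.

**Lemma 3.1.** *If $f$ is continuous $\pi$-a.e., then $\|P_n^jf_n-P^jf\|_2\to0$ as $n\to\infty$, for each $j\ge0$.*

*Proof.* For functions in $L_V^\infty$, write $\phi_n\rightsquigarrow\phi$ if $\sup_n\|\phi_n\|_V<\infty$ and there is a $\pi$-null Borel set $Z$ such that

$$\phi_n(x_n)\to\phi(x)\qquad\text{whenever }x_n\to x\notin Z.$$

The hypothesis says that $f\rightsquigarrow f$, as a constant sequence. By (3.1), $\phi_n\rightsquigarrow\phi$ implies $\phi_n\circ a_n\rightsquigarrow\phi$.

We claim that it also implies $P\phi_n\rightsquigarrow P\phi$. The norm bound follows from the drift condition. Since $\pi P=\pi$, the set $Z'=Z\cup\{x:P(x,Z)>0\}$ is $\pi$-null. Let $x_n\to x\notin Z'$. As $\alpha>0$ and $P(x,Z)=0$, we have $F(x,v)\notin Z$ for almost every $v$. For such $v$, by continuity of $F$ and $\alpha$, the integrand in (1.3) for $P\phi_n(x_n)$ converges to that for $P\phi(x)$. It is bounded by $C\mathrm e^{C\|v\|}\eta(v)$, because $F$ is Lipschitz and $(x_n)$ is bounded. Dominated convergence proves the claim.

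By induction, $P_n^jf_n\rightsquigarrow P^jf$. In particular, the convergence holds $\pi$-a.e. and is dominated by a multiple of $V\in L^2(\pi)$. □

## 4. Proofs of main results

Both theorems use the following standard martingale computation.

**Proposition 4.1.** *Let $w\in L_V^\infty$, $c\in\mathbb R$, and $g=c+w-Pw$. Then $\mathbb E_\pi(g)=c$, (1.4)–(1.5) hold for $g$ under every initial distribution, and*

$$\sigma_\pi^2(g)=\|w\|_2^2-\|Pw\|_2^2\le\mathrm{Var}_\pi(w).\tag{4.1}$$

*Proof.* Invariance gives $\mathbb E_\pi(g)=c$. Subtracting constants, we may assume that $c=0$ and $\mathbb E_\pi(w)=0$. By (2.2), the telescoping series $\sum_{k\ge1}P^kg$ converges absolutely in $L^2(\pi)$, with sum $Pw$. So (1.5), applied to $g$, equals

$$\mathbb E_\pi\big(g\,(g+2Pw)\big)=\mathbb E_\pi\big((w-Pw)(w+Pw)\big),$$

which proves (4.1). Next,

$$\sum_{i=0}^{k-1}g(X_i)=w(X_0)-w(X_k)+\sum_{i=1}^kD_i,\qquad D_i=w(X_i)-Pw(X_{i-1}).$$

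If $X_0\sim\pi$, the chain is stationary, and it is ergodic by (2.2). Then $(D_i)$ is a stationary ergodic martingale difference sequence with $\mathbb E D_1^2=\sigma_\pi^2(g)<\infty$. For any such sequence, $k^{-1/2}\sum_{i=1}^kD_i$ converges in law to $\mathcal N(0,\mathbb ED_1^2)$ [2]. The boundary terms are bounded in $L^2$, so (1.4) follows.

For a general initial law $\pi_0$, the law of $(X_{m+i},\ i\ge0)$ is within total variation distance $\|\pi_0P^m-\pi\|_{\mathrm{TV}}$ of that of the stationary chain. This distance tends to zero by (2.2) and bounded convergence. The first $m$ summands in (1.4) are negligible as $k\to\infty$, so we conclude by letting $k\to\infty$ and then $m\to\infty$. □

*Proof of Theorem* 1.1. By (2.2), the series $\hat f=\sum_{j\ge0}(P^jf-\mathbb E_\pi(f))$ converges in $L_V^\infty$ and solves (1.1). Apply Proposition 4.1 with $w=\hat f$. □

*Proof of Theorem* 1.2. Let $w_n=\hat f-\tilde f_n\in L_V^\infty$. By (1.1), $g_n=\mathbb E_\pi(f)+w_n-Pw_n$. Proposition 4.1 gives the assertions for fixed $n$, together with the bound $\sigma_\pi^2(g_n)\le\mathrm{Var}_\pi(w_n)$.

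Let $n\ge n_0$. By (3.2) and (3.3), $|\tilde f_n|_*\le2|f|_*+\theta|\tilde f_n|_*$. Since $|\tilde f_n|_*$ is finite, it is at most $2|f|_*/(1-\theta)$. Iterating each of (1.1) and (3.2) $k$ times and subtracting gives

$$w_n=\sum_{j=0}^{k-1}\big(P^jf-P_n^jf_n\big)+\big(P^k\hat f-P_n^k\tilde f_n\big)+k\big(c_n-\mathbb E_\pi(f)\big).$$

The last term is constant and does not affect the variance. The middle term has seminorm at most $C\theta^k$, by Lemma 2.2 and (3.3). By (2.1), its standard deviation under $\pi$ is also at most $C\theta^k$. Hence

$$\sigma_\pi(g_n)\le\mathrm{Var}_\pi(w_n)^{1/2}\le\sum_{j=0}^{k-1}\|P^jf-P_n^jf_n\|_2+C\theta^k.$$

Lemma 3.1 now gives $\limsup_n\sigma_\pi(g_n)\le C\theta^k$ for every $k$. Let $k\to\infty$. □

## 5. Discussion

The proof above removes four parts of the argument in [13], each of which has a counterpart in [9].

1. *Ergodic theory for the finite chains.* In [13, Lemma 3.1, Proposition 3.1, Lemma 4.3], drift, minorization, and strong aperiodicity are verified uniformly for the matrices $Q^{(n)}$, and Baxendale's renewal estimates [1] are applied. Here (3.3) suffices.

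2. *Convergence of the stationary means.* The limit $c_n\to\mathbb E_\pi(f)$ is proved in [13, Lemma 4.2, Appendix C] through a second family of finite chains. Working modulo constants makes it unnecessary.

3. *The transition density.* In [13, Lemmas 2.1, 2.2, 4.4], the map $v\mapsto F(x,v)$ is inverted and the Jacobian of its inverse is controlled. This is done under the small-step condition (2.1) of that paper, although case (i) is stated for all $h$. Our Lemma 3.1 integrates over the momentum and needs no such condition.

4. *Spectral theory.* The spectral gap bound of [13, Proposition 4.1] is replaced by the identity (4.1).

We finish with the two examples promised in Remark 1.1.

First, the continuity hypothesis cannot be dropped. Fix an exhaustive sequence, and let $w$ be the indicator of a half-space. Let $f=0$ on the countable set of all the points $a_i^n$, and $f=w-Pw$ elsewhere. Then every $\tilde f_n$ is constant, so $g_n=f$. Changing a function on a $\pi$-null set does not change (1.5). By (4.1) and Lemma 2.1(ii), $\sigma_\pi^2(g_n)=\mathbb E_\pi\big(Pw\,(1-Pw)\big)>0$, independently of $n$.

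Second, the bound $L_2(1+\|x\|^{l-k})$ in Assumption 1.2(i) would admit $U(x)=x^2/2$ on $\mathbb R$ in case (i). For $h=\sqrt2$ and $T=2$, the leapfrog map is then $(x,v)\mapsto(-x,-v)$. Thus $X_{i+1}=-X_i$, and (1.4) fails for $f(x)=\cos x$.

## Appendix A. Proof of Lemma 2.1(i)

*Proof.* As in [5], the point is that proposals from far away move inward and are accepted. It suffices to show that, for each fixed $v$, as $\|x\|\to\infty$,

$$\|F(x,v)\|-\|x\|\to-\infty,\qquad\text{and}\qquad\alpha(x,v)=1\ \text{ eventually}.\tag{A.1}$$

Indeed, (A.1) at $v=0$ and the Lipschitz property give $\|F(x,v)\|\le\|x\|+C\|v\|$ for all large $x$ and all $v$. Dominated convergence in (1.3) then gives $PV(x)/V(x)\to0$. Since $PV$ is locally bounded, the drift condition follows.

*The trajectory.* Fix $h,T,v$, and write

$$\tau=hT,\qquad N=\|x\|,\qquad s=\tau^2N^{l-1},\qquad q_k=\nabla U(x_k).$$

Let $\varepsilon\in(0,1)$ be small, depending only on $U$, and take $M\le\sqrt\varepsilon$. In each of the three cases, for all large $N$,

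$$s\le\varepsilon N,\qquad\tau\|v\|\le\varepsilon s.$$

Constants in $O(\cdot)$ will depend only on $U$, while $o(\cdot)$ refers to $N\to\infty$ with $h,T,v$ fixed. On the ball $B_x$ with center $x$ and radius $N/2$, the gradient $\nabla U$ is $O(N^{l-1})$ and has Lipschitz constant $O(N^{l-2})$. By (1.2),

$$x_{k+1}-x_k=hv-h^2\big(\tfrac12q_0+q_1+\dots+q_k\big).\tag{A.2}$$

While $x_0,\dots,x_k\in B_x$, these increments are $O(s/T)$, so $x_{k+1}-x=O(s)=O(\varepsilon N)$. For small $\varepsilon$, induction keeps the whole trajectory in $B_x$. Therefore $q_k=q_0+O(\varepsilon N^{l-1})$, and summing (A.2) gives

$$x_T-x=-\tfrac12\tau^2q_0+O(\varepsilon s).\tag{A.3}$$

*Inward motion.* By (A.3) and Assumption 1.1, for small $\varepsilon$ and large $N$,

$$\|x_T\|^2-N^2=-\tau^2\langle q_0,x\rangle+O(\varepsilon sN)\le-\tfrac12L_1sN.$$

Hence $\|x_T\|-N\le(\|x_T\|^2-N^2)/(2N)\le-L_1s/4\to-\infty$.

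*Acceptance.* With $\Delta_k=x_{k+1}-x_k$, we have $v_k=\Delta_k/h+hq_k/2$ and $v_{k+1}=\Delta_k/h-hq_{k+1}/2$. Expanding the squares gives the known energy identity (see, e.g., [10, (5)–(7)])

$$H(x_T,v_T)-H(x,v)=\frac{h^2}8\big(\|q_T\|^2-\|q_0\|^2\big)+\sum_{k=0}^{T-1}E_k,\tag{A.4}$$

where $E_k=U(x_{k+1})-U(x_k)-\frac12\langle q_k+q_{k+1},\Delta_k\rangle$ is the error of the trapezoidal rule on the segment from $x_k$ to $x_{k+1}$.

Under Assumption 1.2, $E_k=O(N^{l-3}(s/T)^3)$. As $s/T^2=h^2N^{l-1}$, this gives $\sum_kE_k=O(\varepsilon h^2sN^{2l-3})$. The Hessian of $\|\nabla U\|^2$ is $O(N^{2l-4})$ on $B_x$. Taylor's formula and (A.3) yield

$$\|q_T\|^2-\|q_0\|^2=-\tau^2\langle\nabla^2U(x)q_0,q_0\rangle+O(\varepsilon sN^{2l-3})\le-\big(L_3-O(\varepsilon)\big)sN^{2l-3}.$$

Under Assumption 1.3, the trapezoidal rule is exact for the quadratic part of $U$, so $\sum_kE_k=o(N^2)$ by the bounds on $\zeta$ and $\nabla\zeta$. Also $q_k=\Sigma x_k+o(N)$, and (A.3) yields

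$$\|q_T\|^2-\|q_0\|^2=-\tau^2\langle\Sigma^3x,x\rangle+O(\varepsilon\tau^2N^2)+o(N^2).$$

Under either assumption, (A.4) is negative for small $\varepsilon$ and large $N$. This proves (A.1). □

## Appendix B. Proof of Lemma 2.1(ii)

*Proof.* We first join any $x,y\in B$ by a leapfrog trajectory with bounded initial momentum. In place of the degree theory of [5], we use the classical discrete principle of least action; see [3] for its use in HMC. For paths with $x_0=x$ and $x_T=y$, put

$$D=\sum_{k=0}^{T-1}\|x_{k+1}-x_k\|^2,\qquad S=\frac D2-h^2\sum_{k=1}^{T-1}U(x_k).$$

We have $U(z)\le C(1+\|z\|^l)$, with $C$ depending only on $U$. After decreasing $M$ if $l=2$, the function $(hT)^2U(z)-\frac14\|z\|^2$ is therefore bounded above. Hence there is $C_B\ge0$ such that

$$(hT)^2U(z)\le\tfrac12\|z-x\|^2+C_B\qquad(z\in\mathbb R^d,\ x\in B).$$

By the Cauchy–Schwarz inequality, $\|x_k-x\|^2\le kD$, so $S\ge D/4-C_B$. Thus $S$ attains its minimum. Comparison with the straight path bounds $D$ at a minimizer, uniformly in $x,y\in B$. A minimizer satisfies

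$$x_{k+1}-2x_k+x_{k-1}=-h^2\nabla U(x_k),\qquad1\le k<T.$$

It is therefore the trajectory (1.2) with $v=(x_1-x)/h+h\nabla U(x)/2$. (For $T=1$ there is only one path, and the same formula applies.) Consequently there is a closed ball $B'$ with $F(x,B')\supseteq B$ for all $x\in B$.

We conclude as in [5]. Let $L$ be a Lipschitz constant of $F$, let $x\in B$, and let $E\subseteq B$ be Borel. The map $F(x,\cdot)$ sends $E'=\{v\in B':F(x,v)\in E\}$ onto $E$, so $\mu(E)\le L^d\mu(E')$. Hence

$$P(x,E)\ge\int_{E'}\alpha(x,v)\eta(v)\,\mathrm dv\ge L^{-d}\Big(\min_{B\times B'}\alpha\eta\Big)\mu(E),$$

and the minimum is positive by continuity. □

## References

[1] Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Prob.* **15**, 700–738.

[2] Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12**, 788–792.

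[3] Bou-Rabee, N. and Eberle, A. (2023). Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. *Bernoulli* **29**, 75–104.

[4] Bou-Rabee, N. and Sanz-Serna, J. M. (2018). Geometric integrators and the Hamiltonian Monte Carlo method. *Acta Numerica* **27**, 113–206.

[5] Durmus, A., Moulines, É. and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* **48**, 3545–3564. Assumptions are quoted from the preprint version, arXiv:1705.00166.

[6] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, Basel, pp. 109–117.

[7] Kara, A. D. and Yüksel, S. (2023). Approximations and learning for continuous state and action MDPs under average cost criteria. Preprint, arXiv:2308.07591.

[8] Langen, H.-J. (1981). Convergence of dynamic programming models. *Math. Operat. Res.* **6**, 493–512.

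[9] Mijatović, A. and Vogrinc, J. (2018). On the Poisson equation for Metropolis–Hastings chains. *Bernoulli* **24**, 2401–2428.

[10] Riou-Durand, L. and Vogrinc, J. (2022). Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo. Preprint, arXiv:2202.13230.

[11] Roberts, G. O., Rosenthal, J. S. and Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. *J. Appl. Prob.* **35**, 1–11.

[12] Saldi, N., Yüksel, S. and Linder, T. (2017). On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Math. Operat. Res.* **42**, 945–978.

[13] Su, Z. and Yao, Z. (2025). On the variance reduction of Hamiltonian Monte Carlo via an approximation scheme. *J. Appl. Prob.*, doi:10.1017/jpr.2025.10025.
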